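\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\HH{{\mathbb H}}
\def\MM{{\mathfrak M}}
\def\B{{\mathcal B}}
\def\PP{{\mathcal P}}
\def\QQ{{\mathcal Q}}
\def\Sym{{\mathsf{Sym}}}
\def\eps{\varepsilon}

\title{Product quadrature measures on generic manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The pre-fabricated networks in Mhaskar's analysis of massive data have one neuron for each node of a quadrature formula that is exact for all products of the first $N$ Laplace--Beltrami eigenfunctions. Such a formula needs only $O(N)$ nodes on a homogeneous manifold, while Tchakaloff's theorem gives $O(N^2)$ in general. We prove that the quadratic bound cannot be improved, and find the best constant in the lower bound. For a generic metric on any closed connected manifold of dimension $q\ge2$, and for every $N$, at least $\lceil N(N+1)/(2q+2)\rceil$ nodes are needed, whatever the signs of the weights. For infinitely many $N$, exactly this many nodes suffice, with positive weights. In contrast, an exponentially small conformal change of any analytic metric produces a metric for which $O(N\log^qN)$ nodes suffice. The main tool is an estimate for the cost of prescribing the values of many eigenfunctions at many points by changing the metric.
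\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set is very large, it is attractive to build a network in advance and to let the data supply only the coefficients. Mhaskar \cite{M} carries out this program on a class of metric measure spaces that includes compact Riemannian manifolds. His networks, called eignets, are used to recover functions locally, to estimate densities, and to detect local smoothness. They are assembled from a \emph{product quadrature measure}: a measure that integrates $P_1P_2$ exactly whenever $P_1,P_2$ belong to the span $\Pi_n$ of the eigenfunctions with frequency below $n$. Each atom of the measure contributes one neuron. The same measures underlie hyperinterpolation \cite{Sloan} and the usual constructions of tight localized frames \cite{GP,WaZ}. They are also known as exact $L^2$ Marcinkiewicz--Zygmund formulas \cite{BKPSU,DPTT}.

Let $N=\dim\Pi_n$. A comparison of ranks shows that $N$ atoms are necessary. If products of elements of $\Pi_n$ lie in $\Pi_{cn}$, which is the strong product assumption of \cite{M}, then $O(N)$ atoms suffice. Without any assumption, \cite[Remark~3.7]{M} obtains $(N+1)^2$ atoms from Tchakaloff's theorem; by symmetry of the products, $N(N+1)/2$ are enough \cite[Section~4.1]{DPTT}. In this paper, we determine which of the two orders is correct for a typical manifold.

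Earlier work points in both directions. There are function spaces that require a quadratic number of nodes \cite{DPTT,Bartel}, but they are designed for that purpose. F\"urst, Hekkelman, and Leimbach \cite{FHL} have shown recently that the products of eigenfunctions are linearly independent for a generic metric, but independence does not force many nodes (Example~\ref{ex:lacunary}). On the other hand, on every manifold, $O(N)$ nodes suffice to integrate $\Pi_n$ itself exactly, and to discretize its $L^2$ norm within a fixed tolerance \cite{FM,CKP,WuZ}. Moreover, the products lie very close to a space of dimension much smaller than $N^2$ \cite{LSS,CP}. We are not aware of any previous superlinear lower bound for the spaces $\Pi_n$ of a closed manifold.

Our contributions are as follows; $q\ge2$ denotes the dimension of the manifold.
\begin{itemize}
\item For a generic metric and every $n$, a product quadrature measure has at least $\lceil N(N+1)/(2q+2)\rceil$ atoms. Thus, the networks of \cite{M} have at least $cn^{2q}$ neurons, against $O(n^q)$ on a sphere.
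\item The bound cannot be raised even by one. For a generic metric, it is attained for infinitely many $n$ by a positive measure. These formulas are analogues of the Gauss formulas: up to rounding, each of the $q+1$ parameters of each node accounts for one equation.
\item For every analytic metric and every large $n$, there is a metric within distance $O(e^{-n})$ for which $O(N\log^qN)$ atoms suffice.
\item The quadratic cost is due to exactness alone. With a dual frame in place of the quadrature weights, $O(n^q)$ neurons suffice on every manifold.
\end{itemize}

Counting $q+1$ parameters per node is an old heuristic in cubature \cite{McL}. We justify it by means of the Sard--Smale theorem, whose use for eigenfunctions goes back to Uhlenbeck \cite{U}. Agrachev, Da Ponte, Lerario, and Testa \cite{ADLT} have shown that a single eigenfunction can generically be deformed at will by changing the metric. In \cite{FHL}, the conformal variation of the eigenfunctions is treated as a pseudodifferential operator, and the leading terms of its symbol are used. We share this point of view. To attain the lower bound, however, we have to move $N-1$ eigenfunctions at once, at a cost that is controlled as $N\to\infty$. This requires uniform estimates for about $n$ terms of the symbol.

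Section~\ref{sec:examples} contains three examples that delimit the problem. The definitions are in Section~\ref{sec:setup}. We state the main results in Section~\ref{sec:main}, and prove them in Section~\ref{sec:proofs}, after the preparation in Sections~\ref{sec:prep}, \ref{sec:control}, and \ref{sec:quad}. The known facts that we use are stated in Appendices~\ref{app:spectral} and \ref{app:fredholm}.

\section{Motivating examples}\label{sec:examples}

\begin{example}
On a compact homogeneous manifold, such as a sphere or a flat torus, the strong product assumption holds \cite[Theorem~6.1]{GP}. Proposition~\ref{prop:cubature}(a) then gives product quadrature measures with $O(N)$ atoms. On a circle with any metric, $N$ equally spaced nodes suffice. This is why we assume $q\ge2$. \qed
\end{example}

\begin{example}
If the $N$-dimensional space of functions may be chosen freely, then $N(N+1)/2$ nodes can be necessary, even with signed weights \cite[Theorem~3.2]{DPTT}. We have no such freedom: one metric determines all the spaces $\Pi_n$. \qed
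\end{example}

\begin{example}\label{ex:lacunary}
Let $k_0=0$ and $k_j=j+2N4^j$, $1\le j<N$. The products $\cos(k_i\theta)\cos(k_j\theta)$, $i\le j$, have distinct degrees, so they span a space of dimension $N(N+1)/2$. At the points $\theta=\pi\ell/N$, we have $\cos(k_j\theta)=\cos(j\theta)$. Hence, these $2N$ points with equal weights integrate all the products exactly. \qed
\end{example}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Metrics}
Let $\XX$ be a smooth, compact, connected manifold without boundary, of dimension $q\ge2$. The set $\MM$ of smooth Riemannian metrics on $\XX$, with the $C^\infty$ topology, is a Baire space. A property holds for a \textbf{generic} metric if it holds on a countable intersection of dense open subsets of $\MM$.

For $g\in\MM$, let $\mu$ be the volume measure normalized to have mass $1$, and $\Delta$ be the Laplace--Beltrami operator. Let $\{\phi_k\}_{k\ge0}$ be a real orthonormal basis of $L^2(\mu)$ with
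$$
-\Delta\phi_k=\lambda_k^2\phi_k,\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\cdots,\qquad \phi_0\equiv1.
$$
We display the dependence on $g$ when needed, and write
$$
\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\},\qquad \MM_N=\{g\in\MM:\lambda_{N-1}<\lambda_N\}.
$$
The set $\MM_N$ is open, and $V_N=\mathsf{span}\{\phi_0,\dots,\phi_{N-1}\}$ is well defined for $g\in\MM_N$. If $N=\dim\Pi_n(g)$, then $g\in\MM_N$ and $\Pi_n=V_N$. For a function $u$, we put $g_u=\exp(2u)g$. The corresponding operator and measure are
\begin{equation}\label{conformal}
\Delta_u=\exp(-2u)\bigl(\Delta+(q-2)\nabla u\cdot\nabla\bigr),\qquad d\mu_u=\frac{\exp(qu)\,d\mu}{\int\exp(qu)\,d\mu}.
\end{equation}

We fix a compatible real analytic structure on $\XX$. Such a structure exists, and the analytic metrics are dense in $\MM$ (cf.\ \cite[Chapter~2]{Hirsch}). We also fix a separable real Hilbert space $\B$ of analytic functions that is continuously and densely embedded in $C^\infty(\XX)$. By Proposition~\ref{prop:analytic}(a), the range of $\exp(\Delta)$ on $L^2$, for any one analytic metric, is such a space.

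\subsection{Measures}
Let $\Sym_N$ be the space of real symmetric $N\times N$ matrices with the trace inner product, and
$$
D=\dim\Sym_N=\frac{N(N+1)}2,\qquad m^*(N)=\left\lceil\frac{N(N+1)}{2(q+1)}\right\rceil .
$$

\begin{definition}
Let $g\in\MM_N$, and $e$ be a column vector whose entries form an orthonormal basis of $V_N$. An \textbf{$N$-formula} with $m$ nodes consists of distinct points $x_1,\dots,x_m\in\XX$ and non-zero real weights $w_1,\dots,w_m$ such that
\begin{equation}\label{formula}
\sum_{\ell=1}^m w_\ell\, e(x_\ell)e(x_\ell)^T=I .
\end{equation}
It is \textbf{positive} if all the weights are positive. It is \textbf{non-degenerate} if the derivative of the left side with respect to the nodes and weights maps onto $\Sym_N$. With $N=\dim\Pi_n(g)$, we denote by $M_n(g)$ the least number of nodes in an $N$-formula, and by $M_n^+(g)$ the least number in a positive one.
\end{definition}

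None of these notions depends on the choice of $e$. For $N=\dim\Pi_n$, equation \eqref{formula} says that $\nu=\sum w_\ell\delta_{x_\ell}$ satisfies $\int P_1P_2\,d\nu=\int P_1P_2\,d\mu$ for $P_1,P_2\in\Pi_n$. Thus, $\nu$ is a product quadrature measure of order $n$ as in \cite[Definition~3.9]{M}, except that we do not restrict its total variation. As noted in the introduction,
\begin{equation}\label{trivial}
N\le M_n(g)\le M_n^+(g)\le D .
\end{equation}

\subsection{Eignets}
We recall the construction in \cite[Section~3.4]{M}. A function is \textbf{fast decreasing} if it is $O(t^{-S})$ as $t\to\infty$ for every $S>0$. Let $b:[0,\infty)\to(0,\infty)$ be non-increasing, with $b(B^*t)/b(t)$ fast decreasing for some $B^*>1$. Let $h:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The kernels $G$, $\Phi_n$, and $\mathcal D_n$ are the sums $\sum_k c_k\phi_k(x)\phi_k(y)$ with $c_k$ equal to $b(\lambda_k)$, $h(\lambda_k/n)$, and $h(\lambda_k/n)/b(\lambda_k)$, respectively. The \textbf{pre-fabricated eignets} are
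\begin{equation}\label{eignet}
\mathbb G_n(\nu;x,y)=\int_\XX G(x,z)\mathcal D_n(z,y)\,d\nu(z),
\end{equation}
where $\nu$ is a product quadrature measure of order $B^*n$. Their neurons are the functions $G(\cdot,z)$, $z\in\mathsf{supp}(\nu)$.

\medskip
\noindent\textbf{The constant convention.} \emph{The letters $c,c_1,c_2,\dots$ stand for positive constants that may depend on the metric $g$, on the order $r$ of a norm $\|\cdot\|_{C^r}$, and on $b$. They may change from one occurrence to the next. Constant factors are often absorbed into powers of a parameter that is at least $2$. We write $A\sim B$ when the ratio of $A$ and $B$ lies between two such constants.}

\section{Main results}\label{sec:main}

Our first theorem gives the lower bound and shows that it is attained.

\begin{theorem}\label{theo:main}
{\rm(a)} For a generic metric $g$,
$$
M_n(g)\ge m^*(\dim\Pi_n(g))\qquad\mbox{for every } n>0.
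$$
{\rm(b)} Let $n_j\to\infty$ be any sequence of positive numbers. For a generic metric $g$,
$$
M_{n_j}(g)=M_{n_j}^+(g)=m^*(\dim\Pi_{n_j}(g))\qquad\mbox{for infinitely many } j.
$$
\end{theorem}

Since $\dim\Pi_n\sim n^q$, part (a) and \eqref{trivial} yield the following.

\begin{cor}\label{cor:neurons}
For a generic metric, $M_n\sim M_n^+\sim n^{2q}$ for $n\ge1$. In particular, the eignets \eqref{eignet} have at least $cn^{2q}$ neurons, however the kernel $G$ and the product quadrature measure $\nu$ are chosen.
\end{cor}

\begin{rem}
Thus, the order of the bound in \cite[Remark~3.7]{M} is optimal, already for smooth metrics on the two-dimensional sphere that are arbitrarily close to the round one. The recovery theorem \cite[Theorem~4.1]{M} uses about $n^{q+2\gamma}\log n$ samples for a function of smoothness $\gamma$. For $\gamma<q/2$, the neurons therefore outnumber the samples. \qed
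\end{rem}

The next theorem shows that no estimate of this kind holds uniformly on an open set of metrics. It is also the main step towards Theorem~\ref{theo:main}(b).

\begin{theorem}\label{theo:few}
Let $g$ be an analytic metric and $r\ge q+1$ be an integer. For every sufficiently large $n$, there is an analytic function $u$ such that
$$
\|u\|_{C^r}\le \exp(-n),\qquad M_n^+(g_u)\le c\,(n\log n)^q .
$$
\end{theorem}

\begin{rem}
We do not know whether equality holds in Theorem~\ref{theo:main}(a) for all large $n$. Outside the subsequence in part (b), our results determine $M_n$ and $M_n^+$ within a factor $q+1$. \qed
\end{rem}

Finally, we observe that the networks can be made small by giving up exactness. The device is the classical dual frame \cite{DS}.

\begin{prop}\label{prop:dual}
For every $g\in\MM$ and $n\ge1$, there are $m\le cn^q$ points $z_\ell\in\XX$ and functions $a_\ell\in\Pi_n$ such that
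$$
\sup_{x,y\in\XX}\Bigl|\sum_{\ell=1}^m a_\ell(y)G(x,z_\ell)-\Phi_n(x,y)\Bigr|
$$
is a fast decreasing function of $n$.
\end{prop}

This is the property of $\mathbb G_n$ established in \cite[Theorem~8.2]{M}, and it is only through that theorem that product quadrature measures enter the proofs of the main results there.

\section{Preparatory results}\label{sec:prep}

For an analytic metric and $x\in\XX$, we always use the coordinates $y$ centered at $x$ that are described in Proposition~\ref{prop:analytic}(a). For a real smooth function $F$, let
$$
[F]_{x,k}=\max_{\omega\in\RR^q,\ |\omega|=1}|(\omega\cdot\partial)^kF(0)|.
$$
A real symmetric multilinear form on a Euclidean space attains its norm on the diagonal \cite{Banach}. Hence, for all unit vectors $\omega_j\in\RR^q$,
\begin{equation}\label{banach}
|(\omega_1\cdot\partial)\cdots(\omega_k\cdot\partial)F(0)|\le[F]_{x,k}.
\end{equation}
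Both parts of the next lemma are of a known type; see \cite{DF,JL} for the first and \cite{CP} for the second.

\begin{lemma}\label{lem:analytic}
Let $g$ be analytic and $n\ge2$.\\
{\rm(a)} If $K\ge c_1n$, then $\|P\|_2\le \exp(cn)\max_{0\le k\le K}[P]_{x,k}$ for all $P\in\Pi_n$, $x\in\XX$.\\
{\rm(b)} If $\lambda_j,\lambda_k<n\le\Lambda$, there is $P\in\Pi_\Lambda$ with $\|\phi_j\phi_k-P\|_\infty\le\exp(c_1n-c_2\Lambda)$.
\end{lemma}

\begin{proof}
(a) On the ball $|y|\le r_0$, the homogeneous term of degree $k$ in the Taylor series of $P$ is at most $[P]_{x,k}/k!$. By \eqref{extension} and Cauchy's estimate, it is also at most $2^{-k}\exp(cn)\|P\|_2$. Each of these balls contains a member of a fixed finite family of non-empty open sets. So, Proposition~\ref{prop:analytic}(b) gives
$$
\|P\|_2\le\exp(cn)\Bigl(\max_{k\le K}[P]_{x,k}+2^{-K}\|P\|_2\Bigr).
$$
The last term can be absorbed if $K\ge c_1n$.

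(b) Let $F=\phi_j\phi_k$, and $P$ be its orthogonal projection on $\Pi_\Lambda$. Cauchy's estimate on $p$ nested balls and \eqref{extension} give $\|\Delta^pF\|_\infty\le\exp(cn)(c_3p)^{2p}$. For $p\ge q$, the Sobolev inequality gives
$$
\|F-P\|_\infty\le c\|\Delta^q(F-P)\|_2\le \exp(cn)\Lambda^{2q}(c_3p/\Lambda)^{2p}.
$$
We take $p=\lfloor\Lambda/(2c_3)\rfloor$. If this is less than $q$, then $\Lambda\le c$, and the assertion is trivial.
\end{proof}

Next, we construct a basis of $V_N(g_u)$ by the usual perturbation theory \cite{Kato}, keeping track of the bounds. Let $N\ge2$, $g\in\MM_N$, and let $n,R$ satisfy
\begin{equation}\label{standing}
2\le n\le R,\qquad \lambda_{N-1}<n,\qquad \min(\lambda_1^2,\ \lambda_N^2-\lambda_{N-1}^2)\ge1/R .
\end{equation}
Integrating over the circle with diameter $[1/(2R),\lambda_{N-1}^2+1/(2R)]$, we define for small $u$
$$
\PP_u=\frac1{2\pi i}\oint(\zeta+\Delta_u)^{-1}d\zeta,\qquad \Gamma(u)=\Bigl(\int(\PP_u\phi_j)(\PP_u\phi_k)\,d\mu_u\Bigr)_{j,k=1}^{N-1}.
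$$
Let $e^u=(e_0^u,\dots,e_{N-1}^u)^T$, where $e_0^u\equiv1$ and $(e_k^u)_{k=1}^{N-1}=\Gamma(u)^{-1/2}(\PP_u\phi_k)_{k=1}^{N-1}$. Thus, $e^u$ takes values in $\HH=\{1\}\times\RR^{N-1}$, and $e_k^0=\phi_k$. We write $\QQ=I-\PP_0$, and use a dot for the derivative at $0$ in the direction $u$. By \eqref{conformal},
$$
\dot\Delta[u]=-2u\Delta+(q-2)\nabla u\cdot\nabla .
$$

\begin{lemma}\label{lem:frame}
Let $r\ge q+1$. On a ball $\|u\|_{C^r}\le R^{-c}$, the map $u\mapsto e^u\in C(\XX)^N$ is analytic, and its first two derivatives are bounded by $R^c$. For real smooth $u$ in this ball, $g_u\in\MM_N$ and $e^u$ is an orthonormal basis of $V_N(g_u)$. For $1\le k<N$,
\begin{equation}\label{variation}
\dot e_k[u]=-(\Delta+\lambda_k^2)^{-1}\QQ\dot\Delta[u]\phi_k-\frac q2\sum_{j=1}^{N-1}\Bigl(\int u(\phi_j\phi_k-\delta_{jk})\,d\mu\Bigr)\phi_j .
\end{equation}
\end{lemma}

\begin{proof}
We allow complex $u$, and work in the Sobolev space $H^q\subset C(\XX)$. The circle is at distance at least $1/(2R)$ from the spectrum of $-\Delta$, so that $\|(\zeta+\Delta)^{-1}\|_{H^q\to H^{q+2}}\le R^c$ on it. Also, $\|\Delta_u-\Delta\|_{H^{q+2}\to H^q}\le c\|u\|_{C^r}$ if $\|u\|_{C^r}\le1$, and both $N$ and $\|\phi_k\|_{H^q}$ are at most $R^c$. The Neumann series now shows that $\PP_u$ and $\Gamma(u)$ are holomorphic on a ball of radius $R^{-c}$, with $\|\Gamma(u)-I\|\le1/2$ and $\|e^u\|_\infty\le R^c$. Cauchy's estimate bounds the derivatives on the ball of half the radius.

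For real $u$, no eigenvalue crosses the circle along the path $tu$, $0\le t\le1$. Hence, $\PP_u$ is the spectral projection for the eigenvalues with indices $1,\dots,N-1$. This proves the second assertion.

Differentiating $\PP_u^2=\PP_u$ and $\Delta_u\PP_u=\PP_u\Delta_u$, we find that $\PP_0\dot\PP\phi_k=0$ and $(\Delta+\lambda_k^2)\dot\PP\phi_k=-\QQ\dot\Delta\phi_k$. The first of these identities and \eqref{conformal} give $\dot\Gamma_{jk}=q\int u(\phi_j\phi_k-\delta_{jk})d\mu$. Formula \eqref{variation} follows.
\end{proof}

\begin{rem}\label{rem:smooth}
The resolvent depends analytically on $u$ in every Sobolev space, as long as the circle avoids the spectrum. So, $(u,x)\mapsto e^u(x)$ is $C^\infty$ for $u$ near $0$ in $\B$. The same construction applied to all metrics $g'$ near $g$ gives orthonormal bases of $V_N(g')$ that depend continuously on $g'$ in the $C^1$ norm. \qed
\end{rem}

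\section{Prescribing the values of eigenfunctions}\label{sec:control}

In this section, we prove the estimate on which the paper rests.

\begin{theorem}\label{theo:control}
Let $g\in\MM_N$ be analytic, $N\ge2$, $r\ge q+1$, and let \eqref{standing} hold. Let $x_1,\dots,x_m\in\XX$ have mutual distances at least $1/R$. Then the map
$$
\B\ni u\mapsto\bigl(\dot e_k[u](x_\ell)\bigr)_{1\le\ell\le m,\ 1\le k<N}\in\RR^{m(N-1)}
$$
is surjective, and has a linear right inverse $\Theta$ with $\|\Theta a\|_{C^r}\le R^{cn}|a|$. The constant $c$ depends only on $g$ and $r$.
\end{theorem}

We test the map on rapidly oscillating functions and use a WKB expansion. Fix $x\in\XX$ and a unit vector $\omega\in\RR^q$. In the coordinates centered at $x$, let
$$
\psi=\omega\cdot y,\qquad\gamma=\nabla\psi\cdot\nabla\psi,\qquad Y=\nabla\psi\cdot\nabla,
$$
where the gradients and their products are those of $g$. By dilating a fixed Gevrey function, we obtain a cutoff $\chi$ that equals $1$ near $x$, is supported in $|y|<r_0$ and within distance $1/(2R)$ of $x$, and satisfies $|\partial^\alpha\chi|\le(cR)^{|\alpha|}\alpha!^2$. Let
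\begin{equation}\label{test}
u=\chi\exp(\psi/\eps),\qquad\eps=i\sigma,\quad0<\sigma\le1 .
\end{equation}
Then $-\dot\Delta[u]=\exp(\psi/\eps)(\eps^{-1}S_1+S_2)$, where
$$
S_1=-(q-2)\chi Y,\qquad S_2=2\chi\Delta-(q-2)\nabla\chi\cdot\nabla .
$$
With $S_s=0$ for $s\ge3$ and $T_s=0$ for $s\le0$, we define differential operators $T_s$ by
\begin{equation}\label{recursion}
\gamma T_s=S_s-(2Y+\Delta\psi)T_{s-1}-[\Delta,T_{s-2}],\qquad s\ge1 .
\end{equation}
The operator $T_s$ has order at most $s$, annihilates constants, and vanishes outside the support of $\chi$. It does not depend on any eigenvalue, which is what allows us to treat all the eigenfunctions together. We set
$$
K=\lceil c^*n\rceil,\qquad L=K+q+3+\lceil n\rceil,
$$
where $c^*$ is a large constant, to be fixed in the proof of Lemma~\ref{lem:lower}.

\begin{lemma}\label{lem:wkb}
For $u$ as in \eqref{test} and $1\le k<N$,
$$
\Bigl\|\dot e_k[u]-\exp(\psi/\eps)\sum_{s=1}^L\eps^sT_s\phi_k\Bigr\|_\infty\le\sigma^{L-q-1}R^{cn}.
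$$
\end{lemma}

\begin{proof}
In this proof, let $a_s=T_s\phi_k$ and $v=\exp(\psi/\eps)\sum_{s\le L}\eps^sa_s$. Since $[\Delta,T_s]\phi_k=(\Delta+\lambda_k^2)a_s$, we have
\begin{equation}\label{scalar}
\gamma a_s+(2Y+\Delta\psi)a_{s-1}+(\Delta+\lambda_k^2)a_{s-2}=S_s\phi_k .
\end{equation}
Conjugation by $\exp(\psi/\eps)$ turns $\Delta$ into $\eps^{-2}\gamma+\eps^{-1}(2Y+\Delta\psi)+\Delta$. Therefore, $(\Delta+\lambda_k^2)v=-\dot\Delta[u]\phi_k+\varrho$, where
$$
\varrho=\exp(\psi/\eps)\eps^{L-1}\bigl\{(2Y+\Delta\psi)a_L+(\Delta+\lambda_k^2)(a_{L-1}+\eps a_L)\bigr\}.
$$

To estimate the $a_s$, let $j_0=2L+q+2$, $W=c_1j_0R$ with $c_1$ large, and
$$
|a|_j=\sum_{|\alpha|\le j}\frac{1}{\alpha!\,W^{|\alpha|}}\sup_{y\in\RR^q,\ |y|\le r_0}|\partial^\alpha a(y)|,\qquad 0\le j\le j_0 .
$$
These norms are submultiplicative, and $|\partial_ia|_{j-1}\le j_0W|a|_j$. Since $\alpha!\le j_0^{|\alpha|}$, we have $|\chi|_{j_0}\le c$. By Cauchy's estimate, the same bound holds for $1/\gamma$, $\Delta\psi$, the coefficients of $Y$ and $\Delta$, and the density of $\mu$, while $|\phi_j|_{j_0}\le\exp(cn)$ for $j<N$. As $\lambda_k\le W$, induction in \eqref{scalar} gives $|a_s|_{j_0-s}\le(cj_0W)^s\exp(cn)$. Now $j_0\le cn$ and $j_0W\le R^c$. So, all derivatives of order at most $L+q+2$ of $a_1,\dots,a_L$, and of the other functions just listed, are bounded by $R^{cn}$.

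It follows that $\|\varrho\|_{H^q}\le\sigma^{L-q-1}R^{cn}$. Integrating by parts $L$ times in the direction $\omega$, we see also that $\int v\phi_j\,d\mu$ and $\int u(\phi_j\phi_k-\delta_{jk})d\mu$ are bounded by $\sigma^LR^{cn}$ for $j<N$. This takes care of the sum in \eqref{variation}, and of $\PP_0v$. The first term in \eqref{variation} equals
$$
v-\PP_0v-(\Delta+\lambda_k^2)^{-1}\QQ\varrho .
$$
By \eqref{standing}, the operator $(\Delta+\lambda_k^2)^{-1}\QQ$ has norm at most $cR$ on $H^q\subset C(\XX)$. This completes the proof.
\end{proof}

The next lemma shows that one of the terms of the expansion is not too small. The numbers $T_sf(x)$ depend on the derivatives of $f$ in a triangular manner, but a term by term inversion would lose a factor $\exp(cn^2)$, which we cannot afford. We use instead a norm in which the recursion is a small perturbation of one with constant coefficients.

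\begin{lemma}\label{lem:lower}
Let $f\in\Pi_n$ be real, with $\int f\,d\mu=0$. For every $x\in\XX$, there are a unit vector $\omega$ and an index $1\le s\le K+2$ such that $|T_sf(x)|\ge n^{-cn}\|f\|_2$.
\end{lemma}

\begin{proof}
Only the germ of $T_s$ at $x$ matters, so we take $\chi\equiv1$ in \eqref{recursion}. The coefficients are then holomorphic.

If $q\ge3$, let $U_k=T_k$ and $F=f-f(x)$, so that $T_kf=U_kF$. If $q=2$, then $T_1=0$ and $T_{k+2}=U_k\Delta$, where $U_{-1}=0$, $U_0=2/\gamma$, and the subsequent $U_k$ are given by \eqref{urec} below. In this case, let $F=\Delta f$, so that $T_{k+2}f=U_kF$. In both cases, $F\in\Pi_n$, $\|F\|_2\ge c\|f\|_2$, the order of $U_k$ is at most $k$, and for $k\ge3$,
\begin{equation}\label{urec}
U_k=-\gamma^{-1}(2Y+\Delta\psi)U_{k-1}-\gamma^{-1}[\Delta,U_{k-2}] .
\end{equation}
We write $U_k=p_k(y,\partial)$, with the coefficients on the left. We will compare the symbol $p_k(y,\eta)$ with
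$$
p_k^0(\eta)=\begin{cases}2(-2\omega\cdot\eta)^k,& q=2,\ k\ge0,\\
2(-2\omega\cdot\eta)^{k-2}\bigl((q-2)(\omega\cdot\eta)^2+\eta\cdot\eta\bigr),&q\ge3,\ k\ge2.\end{cases}
$$
For $q\ge3$, we set also $p_0^0=0$ and $p_1^0=-(q-2)\omega\cdot\eta$. For $k\le2$, a direct calculation shows that $p_k^0$ is the part of degree $k$ of $p_k(0,\eta)$.

\emph{The norm.} For a homogeneous polynomial $p(\eta)$ of degree $j$, let $\varpi(p)$ be the infimum of $\sum|c_\nu|$ over all representations $p=\sum_\nu c_\nu\prod_{i=1}^j(\omega_{\nu,i}\cdot\eta)$ with complex $c_\nu$ and real unit vectors $\omega_{\nu,i}$. This norm is submultiplicative, and $\varpi(\partial_{\eta_i}p)\le j\varpi(p)$. Let
$$
\tau=K^{-q-1},\qquad\kappa=K/\tau^2,\qquad\tau_k=(2-k/K)\tau,\quad0\le k\le K .
$$
Taking $c^*$ large, we may assume that $\tau$ is as small as we please. For a symbol $p$ with homogeneous parts $p_{(j)}$, put
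$$
\|p\|_{(k)}=\sum_j\kappa^j\sup_{y\in\mathbb C^q,\ |y|\le\tau_k}\varpi\bigl(p_{(j)}(y,\cdot)\bigr).
$$
These norms are submultiplicative and decrease with $k$. If $p$ has degree at most $K$, then
\begin{equation}\label{symder}
\|\partial_{y_i}p\|_{(k)}\le\frac K\tau\|p\|_{(k-1)}=\tau\kappa\|p\|_{(k-1)},\qquad
\|\partial_{\eta_i}p\|_{(k)}\le\frac K\kappa\|p\|_{(k)}=\tau^2\|p\|_{(k)} .
\end{equation}

\emph{The comparison.} The composition of operators with symbols $p$ and $p'$ has the symbol $\sum_\alpha\partial_\eta^\alpha p\,\partial_y^\alpha p'/\alpha!$. Let $3\le k\le K$. Since $g$ is Euclidean at $y=0$, the symbol of $\gamma^{-1}(2Y+\Delta\psi)$ differs from $2\omega\cdot\eta$ by at most $c(\tau\kappa+1)\le c\tau\kappa$ in norm. By \eqref{symder}, the symbol of the first term on the right of \eqref{urec} differs from $-2(\omega\cdot\eta)p_{k-1}$ by at most $c\tau\kappa\|p_{k-1}\|_{(k-1)}$ in the norm $\|\cdot\|_{(k)}$. If $d$ is the symbol of $\Delta$, then the commutator has the symbol
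$$
\sum_{1\le|\alpha|\le2}\frac{\partial_\eta^\alpha d\ \partial_y^\alpha p_{k-2}}{\alpha!}-\sum_{|\alpha|\ge1}\frac{\partial_\eta^\alpha p_{k-2}\ \partial_y^\alpha d}{\alpha!}.
$$
We have $\|\partial_\eta^\alpha d\|_{(0)}\le c\kappa^{2-|\alpha|}$ and $\|\partial_y^\alpha d\|_{(0)}\le c^{|\alpha|+1}\alpha!\,\kappa^2$. So, \eqref{symder} bounds each of the two sums by $c\tau\kappa^2\|p_{k-2}\|_{(k-2)}$.

Let $E_k=(2\kappa)^{-k}\|p_k-p_k^0\|_{(k)}$. Then $E_0,E_1,E_2\le c\tau$. Further, $\|p_k^0\|_{(k)}\le c(2\kappa)^k$, the norm of $2\omega\cdot\eta$ is exactly $2\kappa$, and $p_k^0=-2(\omega\cdot\eta)p_{k-1}^0$ for $k\ge3$. The preceding estimates therefore give
$$
E_k\le E_{k-1}+c\tau(1+E_{k-1}+E_{k-2}),\qquad3\le k\le K .
$$
Consequently,
\begin{equation}\label{comparison}
E_k\le(1+c\tau)^K-1\le cK\tau=cK^{-q},\qquad0\le k\le K .
\end{equation}

\emph{The conclusion.} Choose $k\le K$ at which $\Upsilon=\max_{j\le K}\kappa^{-j}[F]_{x,j}$ is attained. If $q\ge3$, then $F(x)=0$, and we may take $k\ge1$. By \eqref{banach} and \eqref{comparison}, for every $\omega$,
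\begin{equation}\label{errorterm}
|U_kF(x)-p_k^0(\partial)F(0)|\le cK^{-q}(2\kappa)^k\Upsilon .
\end{equation}
We claim that
\begin{equation}\label{mainterm}
\max_{|\omega|=1}|p_k^0(\partial)F(0)|\ge cK^{-(q-1)/2}2^k[F]_{x,k}=cK^{-(q-1)/2}(2\kappa)^k\Upsilon .
\end{equation}
This is clear if $q=2$ or $k=1$. Otherwise, consider the homogeneous polynomial $H(\omega)=(\omega\cdot\partial)^kF(0)$. We have
$$
p_k^0(\partial)F(0)=2(-2)^{k-2}\Bigl\{(q-2)H(\omega)+\frac{\Delta_{\RR^q}H(\omega)}{k(k-1)}\Bigr\}.
$$
On the unit sphere, $\Delta_{\RR^q}H$ is obtained from $H$ by multiplying its spherical harmonic component of degree $j\le k$ by $k(k+q-2)-j(j+q-2)\ge0$. So, the $L^2$ norm on the sphere of the expression in braces is at least that of $H$. By the Nikolskii inequality for spherical polynomials, the latter is at least $cK^{-(q-1)/2}\max|H|$. This proves \eqref{mainterm}.

We now fix $c^*$ so large that Lemma~\ref{lem:analytic}(a) applies, and the right side of \eqref{errorterm} is at most half of that of \eqref{mainterm}. For a suitable $\omega$, we obtain
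$$
|U_kF(x)|\ge cK^{-q}\Upsilon\ge cK^{-q}\kappa^{-K}\exp(-cn)\|F\|_2\ge n^{-cn}\|f\|_2 . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:control}]
Let $a=(a_{\ell,k})$ be a unit vector in $\RR^{m(N-1)}$, and $\xi(u)=\sum a_{\ell,k}\dot e_k[u](x_\ell)$. Since $m\le R^c$, there is $\ell$ such that $f=\sum_ka_{\ell,k}\phi_k$ satisfies $\|f\|_2\ge R^{-c}$. We take $x=x_\ell$, $\omega$ from Lemma~\ref{lem:lower}, and $u$ as in \eqref{test}, with $\sigma\in[\sigma_0,2\sigma_0]$ and $\sigma_0\le1/2$. The other points lie outside the support of $\chi$. Hence, Lemma~\ref{lem:wkb} gives
$$
\Bigl|\xi(u)-\sum_{s=1}^L(i\sigma)^sT_sf(x)\Bigr|\le\sigma_0^{K+2+n}R^{c_1n}.
$$
The coefficients of a polynomial of degree $L$ are at most $c^L$ times its maximum modulus on $[1,2]$. By Lemma~\ref{lem:lower}, we can therefore choose $\sigma\in[\sigma_0,2\sigma_0]$ so that
$$
\Bigl|\sum_{s=1}^L(i\sigma)^sT_sf(x)\Bigr|\ge\sigma_0^{K+2}R^{-c_2n}.
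$$
Here $c_1,c_2$ do not depend on $\sigma_0$. With $\sigma_0=R^{-c_1-c_2-1}$, we get $|\xi(u)|\ge R^{-cn}$ and $\|u\|_{C^r}\le R^c$. Passing to the real or imaginary part of $u$, and using the density of $\B$, we conclude that
$$
\sup\{\xi(u):u\in\B,\ \|u\|_{C^r}\le1\}\ge R^{-cn}.
$$
This holds for every unit vector $a$. So, the image of $\{u\in\B:\|u\|_{C^r}\le1\}$, being convex, contains the open ball of radius $R^{-cn}$ about $0$. We define $\Theta$ by choosing a preimage with $C^r$ norm at most $2R^{cn}$ for each of the $m(N-1)\le R^c$ coordinate vectors.
\end{proof}

\section{Quadrature formulas}\label{sec:quad}

In this section, $N\ge2$ and $g\in\MM_N$ is analytic. Our aim is to show that any short positive formula can be turned into one that survives all small changes of the metric.

\begin{theorem}\label{theo:stable}
Let $m=m^*(N)>qN$, and suppose that $g$ has a positive $N$-formula with at most $m$ nodes. Then there are arbitrarily small $u\in\B$ such that $g_u$ has a positive, non-degenerate $N$-formula with exactly $m$ nodes.
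\end{theorem}

We first describe the set of all formulas, for an arbitrary $m$. Let $O$ be a small open ball about $0$ in $\B$. Let $\Omega_m$ be the manifold, of dimension $(q+1)m$, of all $(x,w)\in\XX^m\times\RR^m$ with distinct nodes and non-zero weights. For $z=(u,x,w)\in O\times\Omega_m$, we write
$$
v_\ell=e^u(x_\ell)\in\HH,\qquad\Psi(z)=\sum_{\ell=1}^mw_\ell v_\ell v_\ell^T,\qquad J_z=\partial_{(x,w)}\Psi(z).
$$
Let $Z=\Psi^{-1}(I)$, and define $\pi:Z\to\B$ by $\pi(z)=u$. The fiber over $u$ is the set of $N$-formulas for $g_u$ with $m$ nodes.

\begin{rem}\label{rem:recenter}
If $u_0\in O$, then $g_{u_0}$ is analytic, and has its own family of bases as in Section~\ref{sec:prep}. Near $u_0$, this family differs from $e^u$ by an orthogonal matrix that depends smoothly on $u$. The change of basis preserves $Z$ and all linear relations among the vectors $e^u(y)$, $y\in\XX$. Since $\Psi=I$ on $Z$, it merely conjugates $d\Psi$ at points of $Z$. Thus, in a local argument at a point of $Z$, we may assume that $u=0$. Theorem~\ref{theo:control}, with $n$ and $R$ large, then shows that the functionals $u\mapsto\dot e_k[u](y)$, $1\le k<N$, $y\in\XX$, are linearly independent on $\B$. \qed
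\end{rem}

\begin{lemma}\label{lem:manifold}
{\rm(a)} The set $Z$ is a smooth submanifold of $O\times\Omega_m$, and $\pi$ is a Fredholm map of index $(q+1)m-D$, with $\ker d\pi_z=\{0\}\times\ker J_z$. At a point with $u=0$, the annihilator of the range of $d\pi_z$ consists of the functionals
\begin{equation}\label{conormal}
\xi_{z,A}(u)=\sum_{\ell=1}^mw_\ell\langle Av_\ell,\dot e[u](x_\ell)\rangle,\qquad A\in\Sym_N,\quad A\perp\mathsf{range}(J_z).
\end{equation}
{\rm(b)} For all $z$ outside a meager subset of $Z$, there is no $y\notin\{x_1,\dots,x_m\}$ for which $e^u(y)$ is a linear combination of at most $N-q-1$ of the vectors $v_\ell$.
\end{lemma}

\begin{proof}
(a) Let $z\in Z$, with $u=0$. If $A\perp\mathsf{range}(J_z)$, then the derivatives with respect to the weights give
\begin{equation}\label{quadric}
\langle Av_\ell,v_\ell\rangle=0,\qquad\ell=1,\dots,m .
\end{equation}
Suppose that $A$ is orthogonal to the range of $\partial_u\Psi$ as well. Since $\langle A,\partial_u\Psi[u]\rangle=2\xi_{z,A}(u)$, Remark~\ref{rem:recenter} shows that the last $N-1$ coordinates of each $Av_\ell$ vanish. The first coordinate of $v_\ell$ is $1$, so \eqref{quadric} gives $Av_\ell=0$. Then $A=A\sum w_\ell v_\ell v_\ell^T=0$. Thus, $d\Psi$ is surjective, and $Z$ is a submanifold with tangent space $\ker d\Psi$.

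The kernel of $d\pi_z$ is as stated. Its range consists of the $u$ with $\partial_u\Psi[u]\in\mathsf{range}(J_z)$, and so is the common kernel of the functionals \eqref{conormal}. We have just seen that $A\mapsto\xi_{z,A}$ is injective on $\mathsf{range}(J_z)^\perp$. So, the codimension of the range of $d\pi_z$ is $D-\mathsf{rank}(J_z)$, which gives the index.

(b) For a non-empty index set $\mathcal I$ with $|\mathcal I|\le N-q-1$, let $Z_{\mathcal I}$ be the set of $(z,y)\in Z\times\XX$ such that $y$ is not a node, the vectors $v_\ell$, $\ell\in\mathcal I$, are independent, and $e^u(y)$ lies in their span $V$. Locally, this set is given by $N-|\mathcal I|$ equations. At a given point, we assume again that $u=0$. We can vary $u$ so that $\dot e[u](x_\ell)=0$ for all $\ell$, while $\dot e[u](y)$ is any vector in $\{0\}\times\RR^{N-1}$. Such variations are tangent to $Z$, and $V+(\{0\}\times\RR^{N-1})=\RR^N$. Hence, $Z_{\mathcal I}$ is a submanifold of codimension $N-|\mathcal I|\ge q+1$. Its projection to $Z$ is a Fredholm map of negative index, and has a meager image by Proposition~\ref{prop:fredholm}(a). We take the union over $\mathcal I$.
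\end{proof}

In the following proof, we show that a matrix $A$ witnessing degeneracy would remain the same along a family of formulas. The idea is borrowed from the use of Terracini's lemma in the theory of defective secant varieties (cf.\ \cite{CC}).

\begin{proof}[Proof of Theorem~\ref{theo:stable}]
We say that $(v_1,\dots,v_m)\in\HH^m$ is in general position if
\begin{enumerate}
\item[(i)] the matrices $v_\ell v_\ell^T$ are linearly independent, and
\item[(ii)] every non-zero $A\in\Sym_N$ satisfying \eqref{quadric} has rank at least $q+1$.
\end{enumerate}
Both conditions are open, and are preserved by invertible linear maps. Condition (i) holds outside a proper algebraic subset, because $m\le D$ and the matrices $vv^T$, $v\in\HH$, span $\Sym_N$. The symmetric matrices of rank at most $q$ form a set of dimension at most $qN$, and each non-zero one defines a quadric of dimension at most $N-2$ in $\HH$. So, (ii) fails only on a semi-algebraic set of dimension at most $qN+m(N-2)<m(N-1)$. Therefore, tuples in general position are dense.

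We add nodes with weight $0$ to the given formula until there are $m$ distinct nodes. We move the vectors $e^0(x_\ell)$ slightly to vectors $\tilde v_\ell\in\HH$ in general position, and the weights slightly to positive numbers $w_\ell$ with sum $1$. Let $\sum w_\ell\tilde v_\ell\tilde v_\ell^T=CC^T$ be the Cholesky factorization. The matrix $C$ is close to $I$, and its first row is $(1,0,\dots,0)$. Hence, the vectors $v_\ell=C^{-1}\tilde v_\ell$ lie in $\HH$, are in general position, are close to $e^0(x_\ell)$, and satisfy $\sum w_\ell v_\ell v_\ell^T=I$. By Theorem~\ref{theo:control}, the map $u\mapsto(e^u(x_\ell))_\ell\in\HH^m$ is a submersion at $0$. So, $v_\ell=e^u(x_\ell)$ for some $u\in O$ and all $\ell$. We have shown that the open set
$$
Z'=\{z\in Z:\mbox{all $w_\ell>0$, and $(v_\ell)$ is in general position}\}
$$
is not empty, however small $O$ is.

The points at which $\mathsf{rank}(J_z)$ attains its maximum over $Z'$ form a non-empty open set. By Baire's theorem, one of them, $z$, has the property in Lemma~\ref{lem:manifold}(b). It suffices to prove that $J_z$ is surjective. By Remark~\ref{rem:recenter}, we may assume that $z=(0,x,w)$.

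Suppose that there is a non-zero $A\perp\mathsf{range}(J_z)$. Since $(q+1)m\ge D$, the kernel of $d\pi$ has constant positive dimension near $z$. Proposition~\ref{prop:fredholm}(b) gives a point $z'=(0,x',w')\in Z'$, different from $z$, at which $d\pi$ has the same range as at $z$. We take it so close to $z$ that $x'_\ell\ne x_k$ for $k\ne\ell$, and write $v'_\ell=e^0(x'_\ell)$. By Lemma~\ref{lem:manifold}(a), $\xi_{z,A}=\xi_{z',A'}$ for some $A'\perp\mathsf{range}(J_{z'})$.

We compare the coefficients on the two sides of this identity using Remark~\ref{rem:recenter}, and recover the first coordinates from \eqref{quadric} as before. The result is
$$
Av_\ell=A'v'_\ell=0\quad\mbox{if }x'_\ell\ne x_\ell,\qquad w_\ell Av_\ell=w'_\ell A'v_\ell\quad\mbox{if }x'_\ell=x_\ell .
$$
In either case, $w_\ell Av_\ell v_\ell^T=w'_\ell A'v'_\ell(v'_\ell)^T$. Summing over $\ell$, we get $A=A'$. It follows that $Av_\ell=0$ for every $\ell$ in the non-empty set $\mathcal I=\{\ell:(x'_\ell,w'_\ell)\ne(x_\ell,w_\ell)\}$. By (ii), the span $V$ of these $v_\ell$ has dimension at most $N-q-1$. On the other hand, $\Psi(z)=\Psi(z')$ gives
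$$
\sum_{\ell\in\mathcal I}w_\ell v_\ell v_\ell^T=\sum_{\ell\in\mathcal I}w'_\ell v'_\ell(v'_\ell)^T .
$$
The weights are positive, so a comparison of ranges shows that $v'_\ell\in V$ for $\ell\in\mathcal I$. By (i), $z$ and $z'$ cannot differ in the weights alone. Thus, some $y=x'_\ell$, $\ell\in\mathcal I$, is not a node of $z$, and yet $e^0(y)\in V$. This contradicts the choice of $z$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
The case $\dim\Pi_n=1$ is trivial. Let $N\ge2$, $m$, and $j$ be positive integers with $(q+1)m<D$. Let $\mathfrak F\subset\MM_N$ be the set of metrics having an $N$-formula with exactly $m$ nodes, such that $1/j\le|w_\ell|\le j$ and the mutual distances of the nodes in a fixed reference metric are at least $1/j$. By compactness and Remark~\ref{rem:smooth}, $\mathfrak F$ is closed in the open set $\MM_N$.

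If $\mathfrak F$ had an interior point, it would have an analytic interior point $g$. For this $g$, the set $\pi(Z)$ would contain a neighborhood of $0$ in $\B$. But $\pi$ has negative index by Lemma~\ref{lem:manifold}(a), so that $\pi(Z)$ is meager by Proposition~\ref{prop:fredholm}(a). Hence, $\mathfrak F$ is nowhere dense in $\MM$. Every metric outside the countably many sets $\mathfrak F$ satisfies the asserted bound for all $n$.
\end{proof}

The remaining assertions of the two theorems come from the following proposition. We start with a formula that is very nearly exact, and remove its error by changing the metric, keeping the nodes and weights fixed.

\begin{prop}\label{prop:newton}
Let $g$ be analytic and $r\ge q+1$. For every sufficiently large $n$, there exist $t\in(n,\sqrt{n^2+1})$, an integer $N\sim n^q$, and $u\in\B$ with $\|u\|_{C^r}\le\exp(-n)$, such that
\begin{equation}\label{gap}
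\lambda_{N-1}(g_u)<t<\lambda_N(g_u),
\end{equation}
and $g_u$ has a positive $N$-formula with at most $c(n\log n)^q$ nodes.
\end{prop}

\begin{proof}
By \eqref{weyl}, the interval $(n^2,n^2+1)$ has an open subinterval of length $cn^{-q}$ that contains no $\lambda_k^2$. Let $t^2$ be its midpoint, and $N=\dim\Pi_t(g)$. By the min-max principle, a function $u$ with $\|u\|_\infty\le\exp(-n)$ changes each eigenvalue by a factor $1+O(\exp(-n))$. So, \eqref{gap} will hold automatically.

Let $\Lambda=C_0n\log n$, with $C_0$ to be chosen. We assume that $n$ is so large that $2n\le\Lambda\le n^2$; the constants below are then independent of $C_0$. Proposition~\ref{prop:cubature}(a), after discarding zero weights, gives a positive formula exact on $\Pi_\Lambda$, with $m\le c\Lambda^q$ nodes $x_\ell$ at mutual distances at least $c/\Lambda$. Its weights $w_\ell$ have sum $1$. By Lemma~\ref{lem:analytic}(b), the matrix $\mathcal G=\sum w_\ell e^0(x_\ell)e^0(x_\ell)^T$ satisfies
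$$
\|\mathcal G-I\|\le\exp(cn-c_2\Lambda).
$$
Its first row and column are those of $I$, since $V_N\subset\Pi_\Lambda$. Hence, the vectors $v_\ell=\mathcal G^{-1/2}e^0(x_\ell)$ lie in $\HH$ and satisfy $\sum w_\ell v_\ell v_\ell^T=I$. It suffices to find $u$ with $e^u(x_\ell)=v_\ell$ for all $\ell$.

Omitting the first coordinates, let
$$
E(u)=(e^u(x_\ell)-e^0(x_\ell))_\ell,\qquad\beta=(v_\ell-e^0(x_\ell))_\ell .
$$
Then $|\beta|\le\exp(cn-c_2\Lambda)$. Lemma~\ref{lem:frame} and Theorem~\ref{theo:control} apply with $2n$ in place of $n$ and $R=n^{q+2}$. So, $\|d^2E\|\le n^c$ for $\|u\|_{C^r}\le n^{-c}$, and $dE(0)$ has a right inverse $\Theta$, with values in $\B$, such that $\|\Theta a\|_{C^r}\le n^{cn}|a|$. We choose $C_0$ so large that, for all large $n$, the map
$$
a\mapsto\beta+a-E(\Theta a)
$$
is defined on the ball $|a|\le2|\beta|$, its Lipschitz constant there is at most $1/2$, and $\|\Theta a\|_{C^r}\le\exp(-n)$ on this ball. This is possible because both quantities are bounded by $n^{cn}|\beta|\le n^{(c_3-c_2C_0)n}$. The map sends $0$ to $\beta$, so it is a contraction of the ball into itself. If $a$ is its fixed point, then $u=\Theta a$ satisfies $E(u)=\beta$.
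\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:few}]
We take $u$ from Proposition~\ref{prop:newton}. Since $\lambda_N(g_u)>n$, we have $\Pi_n(g_u)\subset V_N(g_u)$, so the formula is exact for products of elements of $\Pi_n(g_u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
Let $\mathfrak U_n$ be the set of metrics such that, for some $N$, $\lambda_{N-1}<n<\lambda_N$ and there is a positive, non-degenerate $N$-formula with $m^*(N)$ nodes. This set is open, by Remark~\ref{rem:smooth} and the implicit function theorem. We claim that every non-empty open set $\mathfrak N\subset\MM$ meets $\mathfrak U_n$ for all large $n$.

Choose an analytic $g\in\mathfrak N$. There are $r\ge q+1$ and $\delta>0$ such that $g_u\in\mathfrak N$ for all smooth $u$ with $\|u\|_{C^r}<\delta$. Let $t,N,u$ be as in Proposition~\ref{prop:newton}. Since $m^*(N)\sim n^{2q}$, this number exceeds both $qN$ and $c(n\log n)^q$ for large $n$. Theorem~\ref{theo:stable}, applied to the analytic metric $g_u$, gives an arbitrarily small $u'\in\B$ such that $g_{u+u'}$ has a positive, non-degenerate $N$-formula with $m^*(N)$ nodes. We take $u'$ so small that $\|u'\|_{C^r}\le\exp(-n)$ and \eqref{gap} persists.

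Finally, we multiply the metric by $(t/n)^2$. This changes neither $V_N$ nor the normalized measure, and multiplies each $\lambda_k$ by $n/t$. So, the resulting metric $g_{u+u'+\log(t/n)}$ is in $\mathfrak U_n$. Since $\log(t/n)\le n^{-2}$, it is also in $\mathfrak N$ for large $n$. This proves the claim.

It follows that $\bigcup_{j\ge i}\mathfrak U_{n_j}$ is open and dense for every $i$. Hence, a generic metric belongs to $\mathfrak U_{n_j}$ for infinitely many $j$, and satisfies $M_{n_j}^+\le m^*(\dim\Pi_{n_j})$ for these $j$. Part (a) and \eqref{trivial} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\Lambda=B^*n$, and take the points $z_\ell$ and weights $w_\ell$ from Proposition~\ref{prop:cubature}(b). Define $\mathcal S:\Pi_\Lambda\to\Pi_\Lambda$ by $\langle\mathcal SP_1,P_2\rangle=\sum w_\ell P_1(z_\ell)P_2(z_\ell)$, so that $\|\mathcal S^{-1}\|\le2$. Let
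$$
a_\ell(y)=w_\ell\bigl(\mathcal S^{-1}\mathcal D_n(\cdot,y)\bigr)(z_\ell),\qquad P_x=\sum_{\lambda_k<\Lambda}b(\lambda_k)\phi_k(x)\phi_k .
$$
Then $\sum a_\ell(y)P_x(z_\ell)=\langle\mathcal D_n(\cdot,y),P_x\rangle=\Phi_n(x,y)$. By the Schwarz inequality and \eqref{weyl},
$$
\sum_\ell|a_\ell(y)|\le c\|\mathcal D_n(\cdot,y)\|_2\le cn^{q/2}/b(n).
$$
Using \eqref{weyl} again, and then the fast decrease of $b(B^*t)/b(t)$, we get
$$
\|G(x,\cdot)-P_x\|_\infty\le c\sum_{j\ge0}\bigl((B^*)^j\Lambda\bigr)^q\,b\bigl((B^*)^j\Lambda\bigr)\le c\Lambda^qb(\Lambda).
$$
So, the error is at most $cn^{3q/2}b(B^*n)/b(n)$, which is fast decreasing.
\end{proof}

\appendix
\section{Estimates for sums of eigenfunctions}\label{app:spectral}

For every $g\in\MM$, the local Weyl law \cite{Hor} gives
\begin{equation}\label{weyl}
\dim\Pi_n\sim n^q,\qquad\sum_{\lambda_k<n}\phi_k(x)^2\le cn^q,\qquad n\ge1,\ x\in\XX .
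\end{equation}
The next proposition is contained in \cite[Section~4]{CKP}; see also \cite{FM}.

\begin{prop}\label{prop:cubature}
Let $g\in\MM$ and $\Lambda\ge1$. There are $m\le c\Lambda^q$ points $x_\ell\in\XX$, at mutual distances at least $c_1/\Lambda$, with the following properties.\\
{\rm(a)} For some non-negative weights, $\sum w_\ell P(x_\ell)=\int P\,d\mu$ for all $P\in\Pi_\Lambda$.\\
{\rm(b)} For some non-negative weights, $\frac12\|P\|_2^2\le\sum w_\ell P(x_\ell)^2\le\frac32\|P\|_2^2$ for all $P\in\Pi_\Lambda$.
\end{prop}

In part (a) below, the coordinates are obtained from a finite analytic atlas by affine changes of variables. The estimate \eqref{extension} is proved for single eigenfunctions by Donnelly and Fefferman \cite[Section~7]{DF}, and extends to sums by the Schwarz inequality and \eqref{weyl}. Part (b) is the spectral inequality of Lebeau and Robbiano; see \cite{JL}.

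\begin{prop}\label{prop:analytic}
Let $g$ be analytic.\\
{\rm(a)} There is $r_0\in(0,1]$, and for each $x\in\XX$ an analytic coordinate system $y$ centered at $x$, such that the following hold uniformly in $x$. The Euclidean and geodesic distances are comparable, and $g^{jk}(0)=\delta_{jk}$. The coefficients of $\Delta$ and the density of $\mu$ have bounded holomorphic extensions to the complex ball $|y|\le2r_0$, on which $\|(g^{jk})-I\|\le1/2$. Every $P\in\Pi_n$, $n\ge1$, extends holomorphically to this ball, and
\begin{equation}\label{extension}
\sup_{|y|\le2r_0}|P(y)|\le\exp(cn)\|P\|_2 .
\end{equation}
{\rm(b)} For each non-empty open set $U\subset\XX$, there is $c(U)$ such that $\|P\|_2\le\exp(c(U)n)\|P\|_{L^2(U)}$ for all $P\in\Pi_n$, $n\ge1$.
\end{prop}

\section{Fredholm maps}\label{app:fredholm}

\begin{prop}\label{prop:fredholm}
Let $\pi$ be a $C^\infty$ Fredholm map between second countable Hilbert manifolds.\\
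{\rm(a)} If the index of $\pi$ is negative, then its image is meager.\\
{\rm(b)} If $\ker d\pi$ has constant positive dimension near $z$, then there are points $z'\ne z$, arbitrarily close to $z$, with $\pi(z')=\pi(z)$ and $\mathsf{range}(d\pi_{z'})=\mathsf{range}(d\pi_z)$.
\end{prop}

Part (a) is a case of the Sard--Smale theorem \cite{Smale}. For part (b), the inverse function theorem gives coordinates near $z$ in which $\pi(s,t)=(s,f(s,t))$, with $t$ ranging over a ball in $\ker d\pi_z$. The hypothesis forces $\partial_tf\equiv0$, so it suffices to change $t$.

\end{document}
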